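# A free boundary formulation of state-constrained optimal control for arbitrary active sets

Claude

*Autonomous unpublished manuscript*

**Summary.** Distributed control of the Poisson equation with a pointwise upper bound on the state is considered on convex or $C^{1,1}$ domains in two and three dimensions. Hintermüller and Ring characterized the solution by a free boundary problem, assuming that the unknown active set is the closure of a regular open set, and differentiated an associated cost functional at $C^{1,1}$ interfaces. Here the characterization is proved with no assumption on the active set, by admitting capacitary measures as geometric configurations. A set suffices if and only if an explicit number vanishes, and this can fail even for a constant bound. A new cost functional is introduced. It bounds the error in state and control, its minimum is always approached by smooth sets, and it has a one-sided Eulerian derivative at every compact set. For bounded data, its local minimizers with strictly positive multiplier are global.

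*Mathematics Subject Classification:* 35R35, 49J45, 49K20, 49Q10

## 1 Introduction

We study the problem

$$
\begin{aligned}&\text{minimize } J(y,u)=\tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|^2_{L^2(\Omega)}\\ &\text{subject to } -\Delta y=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\Sigma=\partial\Omega,\quad y\le\psi\ \text{ in }\Omega,\end{aligned}\tag{1.1}
$$

with $\alpha>0$. Hintermüller and Ring [15] proposed to take the active set as the unknown. For a trial set $\mathcal A$ with boundary $\Gamma$ they solve

$$
\begin{aligned}&\Delta y+u=0,\quad y-\alpha\Delta u=y_d\quad\text{in }\mathcal I=\Omega\setminus\mathcal A,\\ &y=u=0\ \text{ on }\Sigma,\qquad y=\psi,\quad u=-\Delta\psi\ \text{ on }\Gamma,\end{aligned}\tag{1.2}
$$

and extend the solution by $(\psi,-\Delta\psi)$ on $\mathcal A$. With $\mathbf n$ the exterior normal to $\mathcal I$, their Proposition 2 characterizes optimality by

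$$
\begin{aligned}&\partial_{\mathbf n}(y-\psi)=0,\quad \partial_{\mathbf n}(u+\Delta\psi)\le0\ \text{ on }\Gamma,\\ &y_d-\psi-\alpha\Delta^2\psi\ge0\ \text{ on }\mathcal A,\qquad y<\psi\ \text{ in }\mathcal I.\end{aligned}\tag{1.3}
$$

Their Theorems 1 and 2 give the Eulerian derivative of a least squares functional built from (1.3), which drives a level set method.

The necessity of (1.3) rests on assumptions (A1)–(A3) of [15], which require the optimal active set to be the closure of a nonempty regular open set. As pointed out there, this cannot be checked in advance. The derivative is obtained for $C^{1,1}$ interfaces, $C^2$ vector fields and $\psi\in H^5$. No estimate links the functional to the error.

The structure results of Bergounioux and Kunisch [2] and the shape calculus of Frey [13] also concern regular active sets. Regularity theorems for the closely related biharmonic obstacle problem are conditional [1], [5], and active sets can be curves. Without geometric assumptions, Casas, Mateos and Vexler [7] showed that the optimal control is in $H^1_0\cap L^\infty$ and the multiplier in $H^{-1}$. To our knowledge it was not known whether the solutions of (1.2) can even approximate the solution of (1.1) for general data.

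We prove the following for $y_d\in L^2$ and $\psi\in H^4$ positive on $\Sigma$.

1. The characterization holds with no assumption on the active set once (1.2) is extended to capacitary measures, and it comes with an exact error identity. A set suffices precisely when a number $\delta^*\ge0$ vanishes (Theorem 1). In the plane, $\delta^*>0$ whenever the bound is lowered slightly past a non-umbilic first contact (Proposition 2).
2. A new functional $K$ controls the error, and its infimum over smooth sets equals its minimum over all configurations. Hence minimizing sequences of smooth sets yield the optimal control. If $n=2$ and $\delta^*>0$, minimizing sets that stay away from $\Sigma$ must have more and more components (Theorem 2).
3. Material derivatives and the one-sided Eulerian derivative of $K$ exist at every compact set, for Lipschitz deformations (Theorems 3 and 4).
4. If $y_d$ and $\Delta^2\psi$ are bounded, every local minimizer of $K$ with strictly positive multiplier is global (Theorem 5). Here "local" refers to $\gamma$-convergence, which allows changes of topology.

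Capacitary measures go back to Cioranescu and Murat [9] and Dal Maso and Mosco [11], and were brought into shape optimization by Buttazzo and Dal Maso [4]. Recovering such a measure as a quotient, and the convexity of the set of torsion functions, are ideas from [8], [10]. Our contribution is their connection with (1.1) and the results above. The functional $K$ replaces that of [15], which is undefined for rough sets. We do not prove convergence of a particular descent algorithm.

Section 2 treats the optimality conditions and section 3 the cost functional. Sensitivity is studied in section 4 and local minimizers in section 5. Section 6 contains examples.

## 2 First Order Optimality Conditions

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded domain which is convex or of class $C^{1,1}$. Let $y_d\in L^2(\Omega)$ and $\psi\in H^4(\Omega)\subset C^2(\overline\Omega)$, with $\psi>0$ on $\Sigma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $G$ for the Dirichlet Green operator of $-\Delta$. Functions in $H^1$ are taken quasi-continuous. A nonnegative element of $H^{-1}$ is a measure which vanishes on sets of capacity zero and acts on $H_0^1$ by integration. For a pair $(y,u)$ we always put

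$$
w=\psi-y,\qquad v=u+\Delta\psi,\qquad\text{and we set}\quad f=y_d-\psi-\alpha\Delta^2\psi .
$$

By [6], problem (1.1) has a unique solution $(y^*,u^*)\in(H^2\cap H^1_0)\times L^2$, and there is a finite measure $\lambda^*\ge0$ on the compact set $\mathcal A^*=\{y^*=\psi\}\subset\Omega$ such that

$$
\alpha u^*=G(y_d-y^*)-G\lambda^*.\tag{2.1}
$$

Let $J^*=J(y^*,u^*)$. Formula (2.1) defines $v^*=\Delta w^*$ at every point, as an upper semicontinuous function. The next lemma is known [5], [7]. We include the short proof.

**Lemma 1** *We have $v^*\ge0$ on $\mathcal A^*$, $u^*\in H^1_0\cap L^\infty$ and $\lambda^*\in H^{-1}$.*

*Proof.* If $v^*(x_0)<0$ at some $x_0\in\mathcal A^*$, then $\Delta w^*\le-c<0$ near $x_0$. This is impossible at a minimum of $w^*$. So $G\lambda^*$ is bounded on $\mathcal A^*$, and hence on $\Omega$ by the maximum principle for potentials. Thus $\lambda^*$ has finite energy, and $G\lambda^*$ is a quasi-continuous element of $H^1_0$; see [16], [14]. □

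We next recall the relaxed Dirichlet problem. A *capacitary measure* is a Borel measure $\mu$ on $\Omega$, possibly infinite, which vanishes on sets of capacity zero. Put

$$
X_\mu=H^1_0(\Omega)\cap L^2_\mu,\qquad Q_\mu(\varphi)=\|\nabla\varphi\|^2+\int\varphi^2\,d\mu ,
$$

with $Q_\mu=\infty$ outside $X_\mu$. For a Borel set $S$, the measure $\infty_S$ is infinite on sets meeting $S$ in positive capacity, and zero on all others. For relatively closed $S$ we have $X_{\infty_S}=H^1_0(\Omega\setminus S)$. We identify $S$ with $\infty_S$.

For $g\in H^{-1}$ let $R_\mu g\in X_\mu$ be the solution of $(-\Delta+\mu)z=g$, tested in the Hilbert space $X_\mu$. Set

$$
B_\mu g=g+\Delta R_\mu g\in H^{-1},\qquad \tau_\mu=R_\mu1,\qquad\nu_\mu=B_\mu1 .
$$

The *$\gamma$-distance* of $\mu$ and $\mu'$ is $\|\tau_\mu-\tau_{\mu'}\|$. We use the following facts from [10], [11]; see also [3, Chapter 4].

- **(F1)** If $g\ge0$, then $0\le R_\mu g\le Gg$ and $B_\mu g\ge0$. Hence $\|R_\mu g\|_\infty\le C\|g\|$ uniformly in $\mu$, $|R_\mu g|\le\|g\|_\infty\tau_\mu$ and $|B_\mu g|\le\|g\|_\infty\nu_\mu$.
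- **(F2)** $\mu_k\to\mu$ in the $\gamma$-distance if and only if $Q_{\mu_k}$ $\Gamma$-converges to $Q_\mu$ in $L^2$. In that case $g_k\to g$ in $L^2$ implies $R_{\mu_k}g_k\rightharpoonup R_\mu g$ in $H^1_0$.
- **(F3)** Every capacitary measure is a $\gamma$-limit of relatively closed subsets of $\Omega$.

Let $\mathcal M_c$ be the class of capacitary measures with compact support in $\Omega$. For $\mu\in\mathcal M_c$ we seek $y,u\in H^1_0$ such that $w,v\in L^2_\mu$ and, for all $\varphi\in X_\mu$,

$$
\begin{aligned}(\nabla w,\nabla\varphi)+\int w\varphi\,d\mu+(v,\varphi)&=0,\\ \alpha(\nabla v,\nabla\varphi)+\alpha\int v\varphi\,d\mu-(w,\varphi)&=(f,\varphi).\end{aligned}\tag{2.2}
$$

For a compact set $\mathcal A$ this is the weak form of (1.2).

**Proposition 1** *System (2.2) has a unique solution $(y_\mu,u_\mu)$. It is bounded in $H^1\cap L^\infty$, uniformly over all $\mu$ supported in a fixed compact set $D\subset\Omega$.*

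*Proof.* Take $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $D$, and let $\bar w=(1-\chi)\psi$, $\bar v=(1-\chi)\Delta\psi$. The unknown $(w-\bar w,v-\bar v)$ lies in $X_\mu^2$. The coupling terms in (2.2) are skew-symmetric, so the associated quadratic form is $Q_\mu(\varphi_1)+\alpha Q_\mu(\varphi_2)$. The Lax–Milgram theorem gives existence, uniqueness and the $H^1$ bound. System (2.2) is equivalent to

$$
\begin{aligned}w&=\bar w+R_\mu g_1,& g_1&=\Delta\bar w-v,\\ v&=\bar v+R_\mu g_2,& g_2&=\Delta\bar v+(w+f)/\alpha ,\end{aligned}\tag{2.3}
$$

so (F1) gives the $L^\infty$ bound. □

The residual of the state equation and the multiplier belonging to $\mu$ are

$$
\begin{aligned}\sigma_\mu&=-\Delta y-u=\Delta w-v=B_\mu g_1,\\ \lambda_\mu&=\alpha\Delta u+y_d-y=\alpha\Delta v+w+f=\alpha B_\mu g_2 .\end{aligned}\tag{2.4}
$$

Both lie in $H^{-1}$ and are supported in $\operatorname{supp}\mu$. They therefore act on $\varphi\in H^1(\Omega)$ through $\chi\varphi$. By (2.2),

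$$
\langle\sigma_\mu,\varphi\rangle=\int w\varphi\,d\mu,\qquad\langle\lambda_\mu,\varphi\rangle=\alpha\int v\varphi\,d\mu\qquad\text{for }\varphi\in H^1\cap L^2_\mu.\tag{2.5}
$$

By a $C^{1,1}$ (or smooth) set we mean a compact subset of $\Omega$ which is the closure of an open set of that class. For such a set, $w$ and $v$ are $H^2$ up to $\Gamma$, and Green's formula gives

$$
\sigma_{\mathcal A}=-\partial_{\mathbf n}w\,d\Gamma,\qquad\lambda_{\mathcal A}=f1_{\mathcal A}\,dx-\alpha\,\partial_{\mathbf n}v\,d\Gamma .\tag{2.6}
$$

So the general form of (1.3) is

$$
\sigma_\mu=0,\qquad\lambda_\mu\ge0,\qquad y_\mu\le\psi.\tag{2.7}
$$

Finally let $Z=\{x\in\mathcal A^*:v^*(x)=0\}$. Lemma 1 allows us to define

$$
\mu^*=\infty_Z+\frac{1}{\alpha v^*}\,\lambda^*\big|_{\mathcal A^*\setminus Z}\in\mathcal M_c,\qquad \delta^*=\int v^*\,d\lambda^*\ge0 .\tag{2.8}
$$

**Theorem 1** *(i) (Necessary conditions) We have $(y^*,u^*)=(y_{\mu^*},u_{\mu^*})$, and $\mu^*$ satisfies (2.7).*

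*(ii) (Sufficient conditions) For every $\mu\in\mathcal M_c$,*

$$
\|y_\mu-y^*\|^2+\alpha\|u_\mu-u^*\|^2=\alpha\langle\sigma_\mu,v^*\rangle-\langle\lambda_\mu,w^*\rangle-\langle\lambda^*,w_\mu\rangle .\tag{2.9}
$$

*In particular, (2.7) implies $(y_\mu,u_\mu)=(y^*,u^*)$.*

*(iii) There is a Borel set $S\Subset\Omega$ with $(y_S,u_S)=(y^*,u^*)$ if and only if $\delta^*=0$.*

*Proof.* (i) Since $w^*=0$ on $\mathcal A^*$ and $\Delta w^*=v^*$, the first equation of (2.2) holds. Next, $\alpha\int(v^*)^2d\mu^*=\delta^*<\infty$. Every $\varphi\in X_{\mu^*}$ vanishes quasi-everywhere on $Z$, hence $\lambda^*$-a.e. on $Z$. Therefore $\langle\lambda^*,\varphi\rangle=\alpha\int v^*\varphi\,d\mu^*$, and (2.1) gives the second equation. Now $\sigma_{\mu^*}=0$ and $\lambda_{\mu^*}=\lambda^*$, so (2.7) holds.

(ii) The errors $e_y=y_\mu-y^*$ and $e_u=u_\mu-u^*$ lie in $H^1_0$ and satisfy

$$
\sigma_\mu=-\Delta e_y-e_u,\qquad\lambda_\mu-\lambda^*=\alpha\Delta e_u-e_y .\tag{2.10}
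$$

Testing with $\alpha e_u$ and $e_y$ and adding yields

$$
\|e_y\|^2+\alpha\|e_u\|^2=\langle\lambda_\mu-\lambda^*,w_\mu-w^*\rangle-\alpha\langle\sigma_\mu,v_\mu-v^*\rangle .
$$

We have $\langle\lambda^*,w^*\rangle=0$, and $\langle\lambda_\mu,w_\mu\rangle=\alpha\langle\sigma_\mu,v_\mu\rangle$ by (2.5). This proves (2.9). Under (2.7) its right-hand side is nonpositive.

(iii) If $\delta^*=0$, then $\lambda^*(\mathcal A^*\setminus Z)=0$ and $\mu^*=\infty_Z$. Conversely, if $S$ reproduces $(y^*,u^*)$, then (2.5) gives $\delta^*=\alpha\int v_S^2\,d\infty_S=0$. □

Note that $v^*=\Delta w^*=0$ a.e. on $\mathcal A^*$, and that quasi-every point is a Lebesgue point of $v^*$. So $\mu^*=\infty_{\mathcal A^*}$ as soon as $\mathcal A^*$ has positive upper Lebesgue density at quasi-every one of its points. This recovers the situation of [15].

For $C^{1,1}$ sets, (2.6) and (2.9) give a stable version of the sufficiency of (1.3):

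$$
\|y_{\mathcal A}-y^*\|^2+\alpha\|u_{\mathcal A}-u^*\|^2\le C\Big(\int_\Gamma\big(|\partial_{\mathbf n}w|+(\partial_{\mathbf n}v)^+\big)d\Gamma+\int_{\mathcal A}f^-dx+\|w^-\|_\infty\Big).
$$

The constant does not depend on $\mathcal A$.

## 3 Level set approach

A level set method needs a functional of the geometry. For $\mu\in\mathcal M_c$ we define

$$
\begin{aligned}E(\mu)&=\tfrac12\|y_\mu\|^2+\tfrac\alpha2\|u_\mu\|^2+\langle\lambda_\mu,\psi\rangle-\tfrac12\|y_d\|^2,\\ d(\mu)&=\max\{-\langle\lambda_\mu,p\rangle:\ p\in H^1(\Omega),\ p\ge0,\ \|p\|_{H^1}\le1\},\\ K(\mu)&=E(\mu)+M\,d(\mu).\end{aligned}\tag{3.1}
$$

Here $M\ge\|w^*\|_{H^1}$ is fixed. Such a number can be found from any feasible pair $(y,u)$, because $\frac\alpha2\|\Delta y^*\|^2\le J(y,u)$.

The term $-E$ is the Lagrangian dual objective of (1.1). The penalty $d$ is the value of a second order obstacle problem. It vanishes exactly when $\lambda_\mu\ge0$, and then we call $\mu$ *admissible*.

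From (2.4) and $-\Delta y^*=u^*$ we get $\langle\lambda_\mu,y^*\rangle=(y_d-y_\mu,y^*)-\alpha(u_\mu,u^*)$. Inserting $\psi=w^*+y^*$ in (3.1) therefore gives

$$
E(\mu)+J^*=\tfrac12\|y_\mu-y^*\|^2+\tfrac\alpha2\|u_\mu-u^*\|^2+\langle\lambda_\mu,w^*\rangle.\tag{3.2}
$$

Under $\gamma$-convergence the multipliers converge only weakly in $H^{-1}$. The penalty is nevertheless continuous at admissible measures.

**Lemma 2** *Let $\mu_k\to\mu$ in the $\gamma$-distance, with all supports in a compact set $D\subset\Omega$. If $\mu$ is admissible, then $K(\mu_k)\to K(\mu)$.*

*Proof.* We index quantities belonging to $\mu_k$ by $k$. By Proposition 1 and (F2) we can pass to the limit in (2.3). So $(y_k,u_k)\rightharpoonup(y_\mu,u_\mu)$ in $H^1_0\times H^1_0$, and $E(\mu_k)\to E(\mu)$.

It remains to show $d(\mu_k)\to0$. Let $g_k\to g$ be the functions $g_2$ of (2.3) for $\mu_k$ and $\mu$, and let $z_k=R_{\mu_k}g_k$, $z=R_\mu g$. On $H^1_0$ define

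$$
F_k(\zeta)=\tfrac12Q_{\mu_k}(\zeta^+)+\tfrac12\|\nabla\zeta^-\|^2-(g_k,\zeta),
$$

and define $F$ in the same way from $\mu$ and $g$. If $F(\zeta)<\infty$, then $g+\Delta z=\lambda_\mu/\alpha\ge0$ and (2.5) give

$$
(g,\zeta)\le(\nabla z,\nabla\zeta)+\int z\zeta^+d\mu\le\tfrac12Q_\mu(z)+\tfrac12Q_\mu(\zeta^+)+\tfrac12\|\nabla\zeta^-\|^2 .
$$

Since $Q_\mu(z)=(g,z)$, we conclude that $F\ge-\frac12(g,z)$.

Let $p_k$ attain $d(\mu_k)$ and put $q_k=\chi p_k\ge0$. Pass to a subsequence which realizes $\limsup d(\mu_k)$ and along which $q_k\rightharpoonup q$ in $H^1_0$. For $\varepsilon>0$ we have $(z_k-\varepsilon q_k)^+\le|z_k|$, so

$$
F_k(z_k-\varepsilon q_k)\le-\tfrac12(g_k,z_k)-\tfrac\varepsilon\alpha\, d(\mu_k)+C\varepsilon^2 .
$$

By (F2), the lower limit of the left-hand side is at least $F(z-\varepsilon q)\ge-\frac12(g,z)$. Hence $\limsup d(\mu_k)\le C\alpha\varepsilon$. Let $\varepsilon\to0$. □

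**Lemma 3** *If $D\subset\Omega$ is compact and $\operatorname{supp}\mu\subset\operatorname{int}D$, then $\mu$ is a $\gamma$-limit of smooth sets contained in $D$.*

*Proof.* Take $S_k\to\mu$ from (F3). Choose $\chi\in C_c^\infty(\operatorname{int}D;[0,1])$ equal to $1$ near $\operatorname{supp}\mu$, and let $S_k'=S_k\cap\operatorname{supp}\chi$. We claim that $S_k'\to\mu$.

The upper $\Gamma$-limit inequality follows from $Q_{S_k'}\le Q_{S_k}$. For the lower one, let $\varphi_k\in X_{S_k'}$ and $\varphi_k\rightharpoonup\varphi$ in $H^1_0$. Then $\chi\varphi_k\in X_{S_k}$, so

$$
\liminf\|\nabla(\chi\varphi_k)\|^2\ge\|\nabla(\chi\varphi)\|^2+\int\varphi^2d\mu .
$$

The form $\|\nabla\varphi\|^2-\|\nabla(\chi\varphi)\|^2$ is weakly sequentially lower semicontinuous, since its principal part has coefficient $1-\chi^2\ge0$. Adding it proves the claim.

Each $S_k'$ is the intersection of a decreasing sequence of smooth sets in $D$. The corresponding spaces increase and have dense union in $H^1_0(\Omega\setminus S_k')$, so these sets $\gamma$-converge to $S_k'$. Take a diagonal sequence. □

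**Theorem 2** *Let $D\subset\Omega$ be compact with $\mathcal A^*\subset\operatorname{int}D$.*

*(i) For every $\mu\in\mathcal M_c$,*

$$
\tfrac12\|y_\mu-y^*\|^2+\tfrac\alpha2\|u_\mu-u^*\|^2\le K(\mu)+J^*.
$$

*Moreover, $K(\mu)=-J^*$ if and only if $(y_\mu,u_\mu)=(y^*,u^*)$.*

*(ii) We have $\inf\{K(\mathcal A):\mathcal A\subset D\text{ smooth}\}=\min_{\mathcal M_c}K=-J^*$.*

*(iii) If $\mathcal A_k\subset D$ are compact and $K(\mathcal A_k)\to-J^*$, then*

$$
y_{\mathcal A_k}\to y^*\ \text{in }H^1_0,\qquad u_{\mathcal A_k}\to u^*\ \text{in }L^2,\qquad\alpha\|\nabla(u_{\mathcal A_k}-u^*)\|^2\to\delta^*.
$$

*If in addition $n=2$ and $\delta^*>0$, the number of connected components of $\mathcal A_k$ tends to infinity.*

*Proof.* The inequality in (i) follows from (3.2) and $\langle\lambda_\mu,w^*\rangle\ge-Md(\mu)$. If $(y_\mu,u_\mu)$ is optimal, then $\lambda_\mu=\lambda^*$, and both $d(\mu)$ and $\langle\lambda_\mu,w^*\rangle$ vanish. This proves (i). For (ii), apply Lemmas 2 and 3 to $\mu^*$.

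In (iii), convergence in $L^2$ follows from (i), and weak convergence in $H^1_0$ from Proposition 1. So $\sigma_k\rightharpoonup0$ and $\lambda_k\rightharpoonup\lambda^*$ in $H^{-1}$. For sets, (2.5) gives $\langle\sigma_k,w_k\rangle=\langle\lambda_k,v_k\rangle=0$. By (2.10),

$$
\begin{aligned}\|\nabla(y_k-y^*)\|^2&=\langle\sigma_k,w^*\rangle+o(1)\to0,\\ \alpha\|\nabla(u_k-u^*)\|^2&=\langle\lambda_k,v^*\rangle+\langle\lambda^*,v_k\rangle-\delta^*+o(1)\to\delta^* .\end{aligned}
$$

Now let $n=2$, and suppose the number of components is bounded along a subsequence. Šverák's theorem [17] states that, under such a bound, Hausdorff convergence implies $\gamma$-convergence. A further subsequence therefore $\gamma$-converges to a compact set $\mathcal A\subset D$. Passing to the limit in (2.3) gives $(y_{\mathcal A},u_{\mathcal A})=(y^*,u^*)$, so $\delta^*=0$ by Theorem 1(iii). □

We shall need a second expression for $E$. Let

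$$
L(w,v)=\alpha(\nabla w,\nabla v)+\tfrac\alpha2\|v\|^2-\tfrac12\|w\|^2-(f,w).
$$

Writing $\psi=w+y$ in (3.1) and using (2.4), (2.5), we obtain

$$
E(\mu)=\tfrac\alpha2\|u\|^2-\tfrac12\|y-y_d\|^2-\alpha(\nabla u,\nabla y)+\alpha\int wv\,d\mu .
$$

As a function of $(y,u)\in H^1_0\times H^1_0$, the sum of the first three terms has the same derivative as $L(\psi-y,u+\Delta\psi)$. Hence

$$
E(\mu)=C_0+L(w_\mu,v_\mu)+\alpha\int w_\mu v_\mu\,d\mu\tag{3.3}
$$

with $C_0$ independent of $\mu$.

## 4 Shape Sensitivity Analysis

Let $\mathcal A\subset\Omega$ be any compact set, let $\mathcal I=\Omega\setminus\mathcal A$, and let $w,v,\lambda$ belong to $\mathcal A$. Consider maps $T_t$ which equal the identity outside a fixed compact subset of $\Omega$ and satisfy

$$
T_t=\mathrm{id}+tV+o(t)\quad\text{in }W^{1,\infty}\text{ as }t\downarrow0 .\tag{4.1}
$$

For small $t$ they are bi-Lipschitz homeomorphisms of $\Omega$. We take $\chi=1$ near that compact set and near $\mathcal A$. Put

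$$
\mathcal A_t=T_t(\mathcal A),\qquad w^t=w_{\mathcal A_t}\circ T_t,\qquad v^t=v_{\mathcal A_t}\circ T_t,
$$

$$
j_t=\det DT_t,\qquad a_t=j_t\,DT_t^{-1}DT_t^{-\top},\qquad\langle f_t,\varphi\rangle=(f,\varphi\circ T_t^{-1}).
$$

At $t=0$, the functions $j_t$ and $a_t$ have the $L^\infty$ derivatives $\operatorname{div}V$ and

$$
a'=(\operatorname{div}V)I-DV-DV^\top .
$$

A change of variables in (2.2) gives, for $\varphi\in H^1_0(\mathcal I)$,

$$
(a_t\nabla w^t,\nabla\varphi)+(j_tv^t,\varphi)=0,\qquad\alpha(a_t\nabla v^t,\nabla\varphi)-(j_tw^t,\varphi)=\langle f_t,\varphi\rangle.\tag{4.2}
$$

**Theorem 3** *At $t=0$, $f_t$ is differentiable in $H^1(\Omega)^*$ with derivative $\varphi\mapsto-(fV,\nabla\varphi)$. The material derivatives of $w,v,y,u$ exist as strong limits in $H^1(\Omega)$, and $\dot w,\dot v\in H^1_0(\mathcal I)$.*

*Proof.* The argument is given in Appendix A. □

We first differentiate $E$. By (3.3),

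$$
E(\mathcal A_t)=C_0+\alpha(a_t\nabla w^t,\nabla v^t)+\tfrac\alpha2(j_tv^t,v^t)-\tfrac12(j_tw^t,w^t)-\langle f_t,w^t\rangle .
$$

The terms containing $\dot w$ and $\dot v$ cancel by (2.2). This leaves

$$
dE(\mathcal A;V)=\int_\Omega\Big(\alpha\,a'\nabla w\cdot\nabla v+\tfrac12(\alpha v^2-w^2)\operatorname{div}V+f\,V\cdot\nabla w\Big)dx.\tag{4.3}
$$

We turn to the penalty. The transported multiplier is

$$
\langle\lambda^t,\varphi\rangle=\langle\lambda_{\mathcal A_t},\varphi\circ T_t^{-1}\rangle=-\alpha(a_t\nabla v^t,\nabla\varphi)+(j_tw^t,\varphi)+\langle f_t,\varphi\rangle,\qquad\varphi\in H^1_0(\Omega).
$$

It vanishes on $H^1_0(\mathcal I)$ and, by Theorem 3, has a derivative $\dot\lambda$ in $H^1(\Omega)^*$. We have

$$
d(\mathcal A_t)=\max\{-\langle\lambda^t,p\rangle:p\ge0,\ \|p\|_t\le1\},\qquad\|p\|_t^2=(a_t\nabla p,\nabla p)+(j_tp,p).
$$

Uniformly on bounded sets, $\|p\|_t^2=\|p\|_{H^1}^2+t\,b(p)+o(t)$, where

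$$
b(p)=(a'\nabla p,\nabla p)+(p\operatorname{div}V,p).
$$

Write $d=d(\mathcal A)$, and let $P$ be the set of maximizers at $t=0$. If $d>0$, then $P$ consists of one element, of norm one. We claim that

$$
\lim_{t\downarrow0}\frac{d(\mathcal A_t)-d}{t}=\max_{p\in P}\Big(-\langle\dot\lambda,p\rangle-\tfrac d2\,b(p)\Big).\tag{4.4}
$$

This is Danskin's argument. For the lower bound, take $p\in P$ and use the competitor $p/\|p\|_t$ if $d>0$, or $p/(1+Ct)$ if $d=0$. For the upper bound, let $p_t$ be maximizers. From $-\langle\lambda,p_t\rangle\le d\|p_t\|_{H^1}$ we get

$$
d(\mathcal A_t)\le d-\tfrac{td}2\,b(p_t)-t\langle\dot\lambda,p_t\rangle+o(t).
$$

Every sequence $t\to0$ has a subsequence with $p_t\rightharpoonup p\in P$. If $d>0$, the convergence is strong because $\|p\|_{H^1}=1$. If $d=0$, the term with $b$ is absent. This proves (4.4).

To eliminate the material derivatives, let $(\hat p,\hat q)$ solve the adjoint problem

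$$
\hat p\in\chi p+H^1_0(\mathcal I),\quad\hat q\in H^1_0(\mathcal I),\qquad\Delta\hat p=\hat q,\quad\alpha\Delta\hat q+\hat p=0\ \text{ in }\mathcal I.\tag{4.5}
$$

It is uniquely solvable as in Proposition 1, and $\langle\dot\lambda,p\rangle=\langle\dot\lambda,\hat p\rangle$. By (4.5) and the derivative of the first equation in (4.2),

$$
-\alpha(\nabla\dot v,\nabla\hat p)+(\dot w,\hat p)=\alpha(\dot v,\hat q)+\alpha(\nabla\dot w,\nabla\hat q)=-\alpha(a'\nabla w,\nabla\hat q)-\alpha(v\operatorname{div}V,\hat q).
$$

Thus $-\langle\dot\lambda,p\rangle$ equals

$$
\Lambda(p)=\int_\Omega\Big(\alpha\,a'\nabla v\cdot\nabla\hat p+\alpha\,a'\nabla w\cdot\nabla\hat q+(\alpha v\hat q-w\hat p)\operatorname{div}V+f\,V\cdot\nabla\hat p\Big)dx.\tag{4.6}
$$

We call $\mu\in\mathcal M_c$ *strictly admissible* if $\lambda_\mu\ge c\,\nu_\mu$ for some $c>0$. This is what we mean by a strictly positive multiplier. For a $C^{1,1}$ set we have $\nu_{\mathcal A}=1_{\mathcal A}dx-\partial_{\mathbf n}\tau_{\mathcal A}\,d\Gamma$. By boundary regularity and Hopf's lemma, $-\partial_{\mathbf n}\tau_{\mathcal A}$ lies between two positive constants. So strict admissibility then says that $f\ge c$ on $\mathcal A$ and $\partial_{\mathbf n}v\le-c$ on $\Gamma$ for some $c>0$, a strict form of two of the conditions (1.3).

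**Theorem 4** *For every compact $\mathcal A\subset\Omega$ and every family (4.1), the one-sided Eulerian derivative of $K$ exists and equals*

$$
dK(\mathcal A;V)=dE(\mathcal A;V)+M\max_{p\in P}\Big(\Lambda(p)-\tfrac12d(\mathcal A)\,b(p)\Big).\tag{4.7}
$$

*If $\mathcal A$ is not admissible, this is linear in $V$. If $\mathcal A$ is strictly admissible, then $dK=dE$. If $\mathcal A$ is a strictly admissible $C^{1,1}$ set, then*

$$
dK(\mathcal A;V)=\alpha\int_\Gamma\partial_{\mathbf n}(y-\psi)\,\partial_{\mathbf n}(u+\Delta\psi)\;V\cdot\mathbf n\,d\Gamma ,\tag{4.8}
$$

*and this vanishes for all $V$ if and only if $\partial_{\mathbf n}(y-\psi)=0$ on $\Gamma$.*

*Proof.* Formula (4.7) was derived above. If $\mathcal A$ is not admissible, then $d>0$ and $P$ is a singleton.

Let $\mathcal A$ be strictly admissible and $p\in P$. Then $\langle\lambda,p\rangle=0$, so $\langle\nu_{\mathcal A},p\rangle=0$. Let $h\in\chi p+H^1_0(\mathcal I)$ be harmonic in $\mathcal I$. Then $h\ge0$ and

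$$
0=\langle\nu_{\mathcal A},h\rangle=\int_\Omega h\,dx-(\nabla\tau_{\mathcal A},\nabla h)=\int_\Omega h\,dx .
$$

So $\chi p\in H^1_0(\mathcal I)$, whence $\hat p=\hat q=0$ and $dK=dE$.

The integrand in (4.3) vanishes a.e. on $\mathcal A$. It equals $\mathbb S:DV+fV\cdot\nabla w$ with

$$
\mathbb S=\big(\alpha\nabla w\cdot\nabla v+\tfrac\alpha2v^2-\tfrac12w^2\big)I-\alpha(\nabla w\otimes\nabla v+\nabla v\otimes\nabla w).
$$

By (2.2), $\operatorname{div}\mathbb S=f\nabla w$ in $\mathcal I$. For a $C^{1,1}$ set, $\mathbb S$ is $W^{1,1}$ up to $\Gamma$, and $\mathbb S\mathbf n=-\alpha\,\partial_{\mathbf n}w\,\partial_{\mathbf n}v\,\mathbf n$ there. The divergence theorem gives (4.8). The last assertion follows from $\partial_{\mathbf n}v\le-c$. □

Unlike the speed function in [15, (4.16)], the one in (4.8) involves neither curvature nor an adjoint state.

## 5 Local minimizers

**Theorem 5** *Assume $y_d,\Delta^2\psi\in L^\infty(\Omega)$. Let $\mu\in\mathcal M_c$ be strictly admissible with $(y_\mu,u_\mu)\ne(y^*,u^*)$. Then there are $c,C>0$ and admissible $\mu_t\in\mathcal M_c$ such that, for small $t>0$,*

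$$
\|\tau_{\mu_t}-\tau_\mu\|\le Ct,\qquad K(\mu_t)\le K(\mu)-ct .
$$

*Consequently every $\gamma$-neighbourhood of $\mu$ contains a smooth set with a smaller value of $K$, and every strictly admissible local minimizer is global.*

*Proof.* The last sentence follows from the first part and Lemmas 2 and 3. We omit the index $\mu$ and write $t$ for the index $\mu_t$. Put $W=w_t-w$ and $U=v_t-v$. Two observations will be used.

First, $L$ is quadratic with derivative $(-\lambda,-\alpha\sigma)$ at $(w,v)$, and $\alpha\int wv\,d\mu=\frac12\langle\lambda,w\rangle+\frac\alpha2\langle\sigma,v\rangle$. The same holds for $\mu_t$. So (3.3) gives

$$
2\big(E(\mu_t)-E(\mu)\big)=\langle\lambda_t,w\rangle-\langle\lambda,w_t\rangle+\alpha\langle\sigma_t,v\rangle-\alpha\langle\sigma,v_t\rangle.\tag{5.1}
$$

Second, let $R$ be the resolvent of any capacitary measure. Then

$$
W=\xi-RU,\quad U=\zeta+RW/\alpha\quad\Longrightarrow\quad\|W\|_\infty+\|U\|_\infty\le C(\|\xi\|_\infty+\|\zeta\|_\infty).\tag{5.2}
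$$

Indeed, $\|W\|^2+\alpha\|U\|^2=(\xi,W)+\alpha(\zeta,U)$ by the symmetry of $R$, and (F1) applies.

*Case 1: $w^-\ne0$.* Here we add mass to $\mu$. Since $\psi>0$ on $\Sigma$, we have $w^-\in X_\mu$. Testing (2.2) gives $(v,w^-)=Q_\mu(w^-)>0$. So there are $\varepsilon>0$ and a compact $S\subset\Omega$ of positive measure on which $v\ge\varepsilon$ and $w\le-\varepsilon$.

Let $\mu_t=\mu+t1_S\,dx$. Then $\tau_t-\tau=-tR_\mu(1_S\tau_t)=O(t)$, and

$$
W=R_\mu(-U-t1_Sw_t),\qquad U=R_\mu(W/\alpha-t1_Sv_t).
$$

By Proposition 1 and (5.2), $W$ and $U$ are $O(t)$ in $L^\infty$. For small $t$, (F1) and strict admissibility give

$$
\lambda_t=\lambda+B_\mu(W-\alpha t1_Sv_t)+\alpha t1_Sv_t\ge\lambda-Ct\nu\ge0 .
$$

By (5.1) and (2.5), $E(\mu_t)-E(\mu)=\alpha t\int_Swv\,dx+O(t^2)$, and the integral is negative.

*Case 2: $w\ge0$.* Here we soften $\mu$. By Theorem 1(ii), $\sigma\ne0$.

The functions $g_1,g_2$ in (2.3) are bounded; for $g_2$ note that $\nabla\Delta\psi$ is locally bounded by interior regularity. By (F1),

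$$
\sigma=s\nu,\qquad\lambda=\alpha\rho\,\nu
$$

with bounded densities $s$ and $\rho\ge c_0>0$. For $\varphi\in C_c^\infty(\Omega)$ we have $\langle\sigma,\varphi\tau\rangle=\int\varphi\tau w\,d\mu=\langle\nu,\varphi w\rangle$, and similarly for $\lambda$. Hence

$$
w=s\tau,\qquad v=\rho\tau\qquad\nu\text{-a.e.}\tag{5.3}
$$

We claim that $\sigma\ge0$. On $\{\tau>0\}$ this follows from (5.3). For a test function $\varphi\ge0$ and $\varepsilon>0$, (2.5) gives $\langle\sigma,\varphi w/(w+\varepsilon)\rangle\ge0$. Therefore

$$
\langle\sigma,\varphi\rangle\ge\Big\langle\sigma,\frac{\varepsilon\varphi}{w+\varepsilon}\Big\rangle\ge-\int_\Omega\frac{\varepsilon}{w+\varepsilon}(\nabla w\cdot\nabla\varphi+v\varphi)\,dx\ \longrightarrow\ -\int_{\{w=0\}}v\varphi\,dx
$$

as $\varepsilon\to0$. So $\sigma\ge-|v|\,dx$. On $\operatorname{supp}\mu$ we have $|v|\le C\tau$ by (2.3). Thus $\sigma\ge0$ on $\{\tau=0\}$ too, which proves the claim.

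Let $\theta=G1$ and $\eta=\theta-\tau\ge0$, so that $-\Delta\eta=\nu$. For $0<t<1$ define

$$
\tau_t=\tau+t\eta,\qquad\mu_t=\frac{1-t}{\tau_t}\,\nu,\qquad\omega=\frac{\theta}{\tau_t}\,\nu .
$$

Since $\tau_t\ge t\theta$, both $\mu_t$ and $\omega$ are finite measures in $H^{-1}$ with compact support. Direct calculation gives

$$
R_t1=\tau_t,\qquad R_t\omega=\eta,\qquad\nu-\tau\mu_t=t\omega .
$$

In particular the $\gamma$-distance from $\mu_t$ to $\mu$ is $t\|\eta\|$. By (5.3),

$$
\sigma-w\mu_t=ts\,\omega,\qquad\lambda-\alpha v\mu_t=\alpha t\rho\,\omega.\tag{5.4}
$$

Subtracting the equations for $(w_t,v_t)$ and $(w,v)$, we find that the premise of (5.2) holds with $R=R_t$, $\xi=tR_t(s\omega)$ and $\zeta=tR_t(\rho\omega)$. By (F1),

$$
0\le\xi\le Ct\eta,\qquad c_0t\eta\le\zeta\le Ct\eta .
$$

So $W$ and $U$ are $O(t)$ in $L^\infty$, and $|R_tW|+|R_tU|\le Ct\tau_t$. These inequalities hold quasi-everywhere. With (5.3) they yield

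$$
v_t\ge(c_0-Ct)\tau_t,\qquad w_t\ge-Ct\,\tau_t\qquad\nu\text{-a.e.}
$$

Thus $\lambda_t=\alpha v_t\mu_t\ge0$ for small $t$. Finally, (5.1), (2.5) and (5.4) give

$$
E(\mu_t)-E(\mu)=-\frac{\alpha t}2\int(sv_t+\rho w_t)\,d\omega\le-\frac{\alpha c_0t}{2}\int\theta\,d\sigma+Ct^2 .
$$

The last integral is positive. In both cases $K=E$ at $\mu$ and at $\mu_t$, which completes the proof. □

## 6 Examples

We show that $\delta^*>0$ is not exceptional. Let $(y^0,u^0)$ solve (1.1) without the bound. Then $\alpha\Delta^2y^0+y^0=y_d$, so $y^0\in H^4_{\rm loc}\subset C^2(\Omega)$.

**Proposition 2** *Let $\psi_0\in H^4(\Omega)$ be positive on $\Sigma$, and suppose that $w^0=\psi_0-y^0\ge0$ has a nonempty zero set $Z_0$. Assume that at each point of $Z_0$ the largest eigenvalue of $D^2w^0$ exceeds the sum of the others. Then, for $\psi=\psi_0-\varepsilon$ and all small $\varepsilon>0$, we have $\delta^*>0$ and $|\mathcal A^*|=0$.*

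For $n=2$ the hypothesis says only that the two eigenvalues differ.

*Proof.* Take a cut-off function $\chi$ equal to $1$ near $Z_0$. For small $\varepsilon$ the state $y^0-\varepsilon\chi$ is feasible. On solutions of the state equation,

$$
J(y,u)-J(y^0,u^0)=\tfrac12\|y-y^0\|^2+\tfrac\alpha2\|u-u^0\|^2 .
$$

Hence $h=y^0-y^*$ satisfies $\|h\|_{H^2}\le C\varepsilon$. Since $w^*=w^0-\varepsilon+h$, we get $\mathcal A^*\subset\{w^0\le C\varepsilon\}$. Testing $\alpha\Delta^2h+h=\lambda^*$ with $\chi$ gives $\lambda^*(\Omega)\le C\varepsilon$. Also $\lambda^*\ne0$, because $y^0$ is not feasible.

The fundamental solution $\Phi$ of $\Delta^2$ is $|x|^2\log|x|/(8\pi)$ for $n=2$ and $-|x|/(8\pi)$ for $n=3$. For a unit vector $e$, the function $(2\partial_{ee}-\Delta)\Phi$ equals

$$
\frac{2(x\cdot e)^2-|x|^2}{4\pi|x|^2}\quad(n=2),\qquad\frac{(x\cdot e)^2}{4\pi|x|^3}\quad(n=3).
$$

In both cases it is at least $-1/(4\pi)$. The use of this one-sided bound goes back to [12], [5].

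The remainder $r=h-\Phi*\lambda^*/\alpha$ satisfies $\alpha\Delta^2r=-h$ and $\|r\|\le C\varepsilon$. So it is $O(\varepsilon)$ in $H^4$, and hence in $C^2$, near $Z_0$. There we obtain

$$
(2\partial_{ee}-\Delta)w^*\ge(2\partial_{ee}-\Delta)w^0-C\varepsilon .
$$

By the hypothesis and compactness, there is $c>0$ with the following property for all small $\varepsilon$. For each $x_0\in\mathcal A^*$ there is $e$ with $(2\partial_{ee}-\Delta)w^*\ge c$ a.e. near $x_0$.

Suppose $v^*(x_0)<c$. By upper semicontinuity,

$$
2(\Delta-\partial_{ee})w^*=v^*-(2\partial_{ee}-\Delta)w^*\le-c'<0\quad\text{near }x_0 .
$$

By mollification, the restriction of the continuous function $w^*$ to $x_0+e^\perp$ has Laplacian at most $-c'/2$ near $x_0$. This is impossible at a minimum. So $v^*\ge c$ on $\mathcal A^*$, and $\delta^*\ge c\lambda^*(\Omega)>0$. Since $v^*=0$ a.e. on $\mathcal A^*$, this set has measure zero. □

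*Example 1* Let $\Omega=(-a,a)\times(-b,b)$ with $a\ne b$, and $y_d=\cos\frac{\pi x_1}{2a}\cos\frac{\pi x_2}{2b}$. Then $y^0$ is a positive multiple of $y_d$. Proposition 2 applies to every constant bound slightly below $y^0(0)$. For these data no set satisfies (1.2)–(1.3). By Theorem 2, suitable smooth sets still yield the optimal control in the limit, and their number of components tends to infinity.

*Example 2* Let $\psi$ and $y_d$ be positive constants with

$$
\kappa=\|G1\|_\infty^2/\alpha<\tfrac12,\qquad(1-2\kappa)y_d>(1-\kappa)\psi .
$$

For any $\mu\in\mathcal M_c$ put $g=y_d-y_\mu$. By (2.3) and (2.4), $\lambda_\mu=B_\mu g$ and

$$
g=y_d-\psi+h-R_\mu^2g/\alpha,\qquad h=\bar w+R_\mu\Delta\bar w .
$$

The function $h$ solves $(-\Delta+\mu)h=0$ with $h=\psi$ on $\Sigma$, so $0\le h\le\psi$. Hence $\|g\|_\infty\le y_d/(1-\kappa)$ and $g\ge\frac{1-2\kappa}{1-\kappa}y_d-\psi>0$. Thus every $\mu$ is strictly admissible, and by Theorem 5 all local minimizers of $K=E$ are global.

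## 7 Conclusions

The free boundary description of (1.1) needs no hypothesis on the active set if the geometric variable ranges over capacitary measures. The number $\delta^*$ decides whether an ordinary set suffices, and it equals the gradient energy defect of the controls along minimizing sets. The functional $K$ bounds the error and is directionally shape differentiable at every compact set. For bounded data it has no false local minima among strictly admissible configurations. Local minimizers that are not strictly admissible, and the convergence of a discrete level set scheme for $K$, remain to be studied.

## Appendix A. Proof of Theorem 3

Integrating along the segment from $\mathrm{id}$ to $T_t$ and changing variables gives

$$
\|\varphi\circ T_t-\varphi\|+\|\varphi\circ T_t^{-1}-\varphi\|\le Ct\|\nabla\varphi\|,\qquad\varphi\in H^1(\Omega).\tag{A.1}
$$

So the maps $f\mapsto(f_t-f)/t$ are uniformly bounded from $L^2$ to $H^1(\Omega)^*$. For smooth $f$, the function $f_t=j_t\,f\circ T_t$ has the $L^2$ derivative $\operatorname{div}(fV)$. The first assertion follows by density.

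Composition with $T_t$ maps $H^1_0(\Omega\setminus\mathcal A_t)$ isomorphically onto $H^1_0(\mathcal I)$. It fixes $\bar w$ and $\bar v$ by the choice of $\chi$. Thus (4.2) is an equation $\mathbb A_tz^t=\ell_t$ for

$$
z^t=(w^t-\bar w,\,v^t-\bar v)\in H^1_0(\mathcal I)^2 .
$$

The operator $\mathbb A_t$ and the functional $\ell_t$ are differentiable in norm at $t=0$. By the proof of Proposition 1, $\mathbb A_0$ is an isomorphism. Hence $z^t=\mathbb A_t^{-1}\ell_t$ is differentiable in $H^1_0(\mathcal I)^2$.

Finally, (A.1) and density show that $t\mapsto\varphi\circ T_t$ is differentiable in $L^2$ for $\varphi\in H^1$. Since $\nabla(\varphi\circ T_t)=DT_t^\top(\nabla\varphi)\circ T_t$, it is differentiable in $H^1$ for $\varphi\in H^2$. Applying this to $\psi$ and $\Delta\psi$ gives the assertion for $y=\psi-w$ and $u=v-\Delta\psi$. □

## References

1. Aleksanyan, G.: Regularity of the free boundary in the biharmonic obstacle problem. Calc. Var. Partial Differential Equations **58** (2019); arXiv:1603.06819
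2. Bergounioux, M., Kunisch, K.: On the structure of Lagrange multipliers for state-constrained optimal control problems. Systems Control Lett. **48**, 169–176 (2003)
3. Bucur, D., Buttazzo, G.: Variational Methods in Shape Optimization Problems. Boston: Birkhäuser, 2005
4. Buttazzo, G., Dal Maso, G.: Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions. Appl. Math. Optim. **23**, 17–49 (1991)
5. Caffarelli, L.A., Friedman, A.: The obstacle problem for the biharmonic operator. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **6**, 151–184 (1979)
6. Casas, E.: Control of an elliptic problem with pointwise state constraints. SIAM J. Control Optim. **24**, 1309–1318 (1986)
7. Casas, E., Mateos, M., Vexler, B.: New regularity results and improved error estimates for optimal control problems with state constraints. ESAIM Control Optim. Calc. Var. **20**, 803–822 (2014)
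8. Chipot, M., Dal Maso, G.: Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem. Adv. Math. Sci. Appl. **1**, 47–81 (1992)
9. Cioranescu, D., Murat, F.: Un terme étrange venu d'ailleurs. In: Nonlinear Partial Differential Equations and their Applications, Collège de France Seminar, Vol. II. Boston: Pitman, 1982, pp. 98–138
10. Dal Maso, G., Garroni, A.: New results on the asymptotic behavior of Dirichlet problems in perforated domains. Math. Models Methods Appl. Sci. **4**, 373–407 (1994)
11. Dal Maso, G., Mosco, U.: Wiener's criterion and Γ-convergence. Appl. Math. Optim. **15**, 15–63 (1987)
12. Frehse, J.: On the regularity of the solution of the biharmonic variational inequality. Manuscripta Math. **9**, 91–103 (1973)
13. Frey, M.: Shape Calculus Applied to State-Constrained Elliptic Optimal Control Problems. Dissertation, Universität Bayreuth, 2012
14. Henrot, A., Pierre, M.: Shape Variation and Optimization. Zürich: European Mathematical Society, 2018
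15. Hintermüller, M., Ring, W.: A level set approach for the solution of a state-constrained optimal control problem. Numer. Math. **98**, 135–166 (2004)
16. Landkof, N.S.: Foundations of Modern Potential Theory. Berlin: Springer, 1972
17. Šverák, V.: On optimal shape design. J. Math. Pures Appl. **72**, 537–551 (1993)
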